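# An exact Simes inequality for overlapping χ² statistics, with application to true discovery proportion bounds on differences in smooths

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous true discovery proportion (TDP) bounds on where two smooths differ have been built by closed testing with Simes local tests, applied to χ² statistics on overlapping windows of B-spline coefficients. Their justification was that multivariate χ² statistics of generalized Wishart type are positive regression dependent on subsets (PRDS). That statement is false, and we prove the Simes inequality without it. For $m$ such statistics with at most $\nu$ degrees of freedom each, the Simes test has size at most $\alpha\le 1/2$ whenever $m/\alpha$ exceeds a constant depending on $\nu$ and the largest eigenvalue of the underlying Gaussian correlation matrix is at most $(m/\alpha)^{\varepsilon}$. Here $\varepsilon>0$ is an absolute constant. The matrix may be dense or singular, and the tests may overlap or nearly coincide. For unpenalized Gaussian spline fits with known variance and a well-conditioned design, the TDP bounds therefore have full nominal coverage once the number of null intervals exceeds a threshold that does not depend on the number or placement of knots. The constants are not evaluated numerically.

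## 1 Introduction

An analyst comparing two regression curves usually wants to know where they differ. Swanson (2020) answers this with a lower confidence bound on the proportion of any region on which they differ, simultaneous over all regions. Each knot interval receives a Wald statistic built from the B-spline coefficients active on it. The p-values are combined by closed testing with Simes local tests (Goeman and Solari, 2011; Goeman et al., 2019).

The guarantee needs the inequality of Simes (1986) for the null statistics. That inequality holds under total positivity (Sarkar, 1998) and under PRDS (Benjamini and Yekutieli, 2001). For squared Gaussian variables, total positivity requires a special sign pattern in the precision matrix (Karlin and Rinott, 1981). Swanson's Theorem 2 asserts PRDS for every multivariate χ² law of generalized Wishart type, and we show that this fails.

Even with one degree of freedom, the Simes inequality under arbitrary correlation is an open problem, and the related conjecture on the false discovery rate is false (Dobriban, 2026; Lei, 2026). Two recent papers come closest to our result.

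Wei (2026) bounds the size by $e\alpha$ for all generalized Wishart laws, and by $\alpha\{1+o(1)\}$ for several classes of two-sided Gaussian tests. Zhang (2026) obtains the exact bound $\alpha$ for two-sided Gaussian tests in three asymptotic settings: fixed $m$ and sufficiently small $\alpha$, large $m$ with each statistic correlated with boundedly many others, and large $m$ with independent blocks of size of order $\log\log m$. Spline statistics fall under none of these. They have several degrees of freedom, neighbouring windows share coefficients, and even distant windows are correlated.

We prove the exact bound under a condition on the largest eigenvalue of the correlation matrix, for sufficiently large $m/\alpha$ and bounded degrees of freedom. For $\alpha\le1/2$ this contains all three of Zhang's asymptotic settings. It enlarges the permitted block size from $\log\log m$ to a power of $m$, and it needs no independence or sparsity at all.

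The proof follows the rejection count along Gaussian regression lines, a device also used by Fithian and Lei (2022). The distinction between aligned and conflicting pairs of tests comes from Wei (2026, Theorem 3.4), where conflicts are bounded as an error term. Here we show that aligned pairs more than pay for them.

Section 2 gives the setting, the counterexample and the main theorem. Section 3 applies it to smooths, and Section 4 discusses what remains open. The main proof is in the Supplementary Material.

## 2 Methods

### 2.1 Background

Let $Z$ be a standard Gaussian vector, and let $P_1,\dots,P_m$ be orthogonal projections onto subspaces $E_i$ of dimensions $\nu_i\ge1$. Put
$$X_i=P_iZ,\qquad T_i=|X_i|^2,\qquad p_i=G_i(|X_i|),$$
where $G_i$ is the survival function of the $\chi_{\nu_i}$ distribution. The laws of $(T_1,\dots,T_m)$ are exactly the multivariate χ² laws of generalized Wishart type. Two-sided Gaussian tests are the case $\nu_i=1$.

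Stack the coordinates of the $X_i$ in orthonormal bases of the $E_i$. The largest eigenvalue of their correlation matrix is
$$\Lambda=\Big\|\sum_i P_i\Big\|,$$
where $\|\cdot\|$ is the operator norm. Always $1\le\Lambda\le m$. The Simes test rejects when $p_{(k)}\le k\alpha/m$ for some $k$.

### 2.2 Failure of PRDS

The following example is of the kind given by Šidák (1971). Let $U,V$ be independent standard normal variables, and set
$$T_1=U^2,\qquad T_2=(V+U)^2/2,\qquad T_3=(V-U)^2/2 .$$
Then $\min(T_2,T_3)=(|V|-|U|)^2/2$. For $0<q<2t$,
$$\Pr(T_2>t,\ T_3>t\mid T_1=q)=\Pr(|V|>\sqrt q+\sqrt{2t}),$$
which strictly decreases in $q$. So PRDS fails, with $\Lambda=2$. Swanson's argument shows that each $T_j$ separately is stochastically increasing in $T_i$, whereas PRDS requires this of the whole vector.

### 2.3 The Simes inequality on multivariate χ² random variables

**Theorem 1.** *There is an absolute constant $\varepsilon>0$, and for each $\nu$ a constant $\tau_0(\nu)\in(0,1/2]$, with the following property. If $\max_i\nu_i\le\nu$, $0<\alpha\le1/2$,*
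$$\alpha/m\le\tau_0(\nu)\qquad\text{and}\qquad \Lambda\le(m/\alpha)^{\varepsilon},$$
*then*
$$\Pr\{p_{(k)}\le k\alpha/m\text{ for some }k\}\le\alpha .$$
*Equality holds if and only if any two of the subspaces are equal or orthogonal.*

Since $\Lambda\le m$, we also obtain a range of levels, polynomial in $m$, that needs no condition on the correlations.

**Corollary 2.** *If $\max_i\nu_i\le\nu$ and $\alpha\le\min\{\tau_0(\nu),m^{-1/\varepsilon}\}$, the Simes inequality holds for every generalized Wishart law.*

The inequality is an equality under independence, so the proof cannot afford an additive error. We increase $|X_i|$ along a ray and record the jumps of the rejection count. Upward jumps lower the size and downward jumps raise it.

For a strongly correlated pair, downward jumps are much rarer than upward ones. For a weakly correlated pair, the two cancel to first order and leave a favourable term proportional to the squared correlation. The main work is to show that the other tests cannot overturn that term. Nearly identical tests are first merged.

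## 3 Results for differences in smooths

Suppose two strata are fitted on common knots with B-splines of degree $d$. Assume that the estimated coefficient difference satisfies $\widehat{\Delta b}\sim N(\Delta b,V)$, with $V$ known and positive definite. This holds for least squares with Gaussian errors of known variance.

The curves agree on the $k$th knot interval exactly when $\Delta b_k=\dots=\Delta b_{k+d}=0$. Let $T_k$ be the Wald statistic for these $d+1$ coefficients. Let $I_0$ index the intervals on which the curves agree, and put $m_0=|I_0|$.

For a set $R$ of intervals, let $\phi_\alpha(R)$ be the lower bound on $|R\setminus I_0|$ from closed testing with Simes local tests. The TDP bound is $\phi_\alpha(R)/|R|$. Write $\operatorname{cond}(V)$ for the infimum of the condition number of $DVD$ over positive diagonal $D$, and set
$$M=\max\Big[\,1/\tau_0(d+1),\ \{(d+1)\operatorname{cond}(V)\}^{1/\varepsilon}\Big].$$

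**Corollary 3.** *If $\alpha\le1/2$ and $m_0\ge\alpha M$, then*
$$\Pr\{\phi_\alpha(R)\le|R\setminus I_0|\text{ for all }R\}\ge1-\alpha .$$
*In particular, for $\alpha\le1/M$ this holds whatever the true difference.*

*Proof.* If $I_0$ is empty, no bound can fail. Otherwise, closed testing makes an error only if the local test rejects $I_0$ (Goeman and Solari, 2011). Put $x=\widehat{\Delta b}-\Delta b=V^{1/2}Z$. For $k\in I_0$, $T_k$ is the squared norm of a projection of $Z$ of rank $d+1$. Each coefficient lies in at most $d+1$ windows, so
$$\sum_{k\in I_0}T_k\le(d+1)\frac{|x|^2}{\lambda_{\min}(V)}\le(d+1)\frac{\lambda_{\max}(V)}{\lambda_{\min}(V)}|Z|^2 .$$
Rescaling the coefficients leaves every $T_k$ unchanged. Hence $\Lambda\le(d+1)\operatorname{cond}(V)$, and Theorem 1 applies with $m=m_0$. ∎

In the remaining case $m_0<\alpha M$, no bound can overcount by more than $m_0$ intervals.

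For regular designs, $M$ does not depend on the knots. Suppose there are no other covariates, and that the design points $z_{li}$ of stratum $l$ satisfy
$$a_l\int h^2\le\sum_i h(z_{li})^2\le Ba_l\int h^2$$
for some $a_l>0$ and all splines $h$ on the chosen knots. For any knots, the $L^2$ Gram matrix of the B-splines lies between two multiples of the diagonal matrix of their support lengths, with multiples depending only on $d$ (de Boor, 1973). Therefore $\operatorname{cond}(V)\le C_dB$, and $M$ is bounded in terms of $d$ and $B$ alone.

## 4 Discussion and Extensions

Theorem 1 replaces positive dependence by a condition that can be read off one eigenvalue. It uses nothing specific to splines. It applies equally to overlapping groups of regression coefficients, redundant dictionaries and smoothed Gaussian images, whose correlation matrices are typically singular or nearly so.

The result has three limitations. First, the Simes conjecture for unrestricted $\Lambda$ at a fixed level remains open. Second, the proof gives small values of $\varepsilon$ and $\tau_0$, so it does not certify any particular number of knots at $\alpha=0.05$. Third, Corollary 3 assumes an unbiased Gaussian estimator with known covariance. A smoothing penalty can carry bias into null intervals, and penalized fits are not covered in finite samples.

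---

# Supplementary Material

## S1 Weighted systems and tail bounds

Fix absolute constants $\eta,\kappa,\varepsilon>0$, chosen in that order, each sufficiently small relative to those before it. The letter $C$ denotes absolute constants that do not depend on these three. Put
$$\tau=\alpha/m,\quad L=\log(1/\tau),\quad c=\sqrt{2L},\quad K=\lceil\tau^{-3\varepsilon}\rceil,\quad \delta=\tau^{10\varepsilon},\quad \omega=\exp(-\tau^{-\varepsilon/2}).$$
Throughout, $\tau$ is sufficiently small depending on $\nu$. In particular, factors depending only on $\nu,\eta,\kappa,\varepsilon$, and fixed powers of $L$, are at most $\tau^{-\varepsilon}$. We write $a\lesssim b$ for $a\le\tau^{-C\varepsilon}b$. Thus $K\lesssim1$.

Let $g_i$ be the $\chi_{\nu_i}$ density. The hazard $g_i(r)/G_i(r)$ is at most $r+1$, and is at least $1$ for large $r$. Also $\log G_i(r)=-r^2/2+O_\nu(\log r)$ as $r\to\infty$. Define $c_{ik}$ by $G_i(c_{ik})=k\tau$. Then
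$$(1-4\varepsilon)c^2\le c_{ik}^2\le(1+\varepsilon)c^2\qquad(k\le K).$$
We say that test $i$ *exceeds* if $p_i\le K\tau$. Its *status* records which of the thresholds $\tau,\dots,K\tau$ are at least $p_i$.

A *weighted system* has tests with positive integer weights $w_i$ summing to $m$. It rejects if, for some $k\ge1$,
$$N_k(Z):=\sum_iw_i1\{p_i\le k\tau\}\ge k .$$
We use two conditions:

**(A)** $w_i\le2\tau^{-\varepsilon}$ for all $i$, and $\|\sum_iP_i\|\le\tau^{-\varepsilon}$.

**(B)** $\|P_i-P_j\|\ge\delta$ for $i\ne j$.

Let $\rho_{ij}=\|P_iP_j\|$ be the largest canonical correlation. Distinct tests are *linked* if $\rho_{ij}>\eta$, and *unlinked* otherwise. Define
$$Q=\sum_{i\ne j}\rho_{ij}^2,\quad s_i=\sum_{j\ne i}\rho_{ij},\quad \pi_{ij}=\tau^{2/(1+\rho_{ij})},\quad \Pi_i=\sum_{j\text{ linked to }i}\pi_{ij},\quad \Pi=\sum_i\Pi_i .$$
Under (A), $\sum_j\rho_{ij}^2\le\sum_j\operatorname{tr}(P_iP_j)\lesssim1$. Hence each test has $\lesssim1$ links, and $s:=\max_is_i\lesssim\tau^{-1/2}$.

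Sections S2–S5 prove the following.

**Proposition 4.** *Under (A) and (B), the rejection probability is at most $\alpha-\tau^3Q/4$.*

**Lemma 5.** *Under (A), outside an event of probability $\omega$, we have $N_k(Z+v)\le0.81k$ for all $|v|\le L$ and all $K\le k\le\max(K,m)$.*

*Proof.* Fix $k$, and note that $k\tau\le1/2$. Let $h=1/\{20(\max_ic_{i1}+1)\}$. Let $\chi_i$ rise linearly from $0$ at $c_{ik}-h$ to $1$ at $c_{ik}$, and be constant outside this interval. Put $f(z)^2=\sum_iw_i\chi_i(|P_iz|)^2$, so that $N_k\le f^2$.

The hazard bound gives $\mathrm Ef^2\le e^{1/20}\alpha k$, whence $\mathrm Ef\le0.8\sqrt k$. By (A), $f$ is Lipschitz with constant $\sqrt2\,\tau^{-\varepsilon}/h$. Gaussian concentration gives
$$\Pr(f>0.85\sqrt k)\le\exp\{-\tau^{-\varepsilon}/(CL)\}.$$
A shift of length $L$ changes $f$ by at most $0.05\sqrt k$. Take a union bound over $k$. ∎

Write $\theta_i=X_i/|X_i|$. For a function $f$, which may depend on $k$, define
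$$\mu_j[f]=\sum_{k\le K}g_j(c_{jk})\,\mathrm E\big[f\ \big|\ |X_j|=c_{jk}\big].$$
Test $j$ exceeds everywhere on the support of the measure $\mu_j$.

Suppose a subspace $F\supseteq E_j$ has dimension at most $3\nu$, and $0\le\beta\le16$. Given $|X_j|$, the variable $|P_FZ|^2-|X_j|^2$ is χ². Therefore
$$\mu_j\{|P_FZ|^2\ge\beta(1-4\varepsilon)c^2\}\lesssim\tau^\beta. \tag{1}$$
If $F$ contains the subspaces $E_l$, $l\in S$, and $a_l\ge0$, then
$$\sum_{l\in S}a_l|X_l|\le|P_FZ|\,\Big|\sum_{l\in S}a_l\theta_l\Big|. \tag{2}$$
So the event that all tests in $S$ exceed satisfies the bound (1) whenever $(\sum a_l)^2/|\sum a_l\theta_l|^2\ge\beta$ on it. In particular,
$$\mu_j\{i\text{ exceeds}\}\lesssim\pi_{ij},\qquad \mu_j\{i\text{ exceeds},\ \theta_i\cdot\theta_j\le0\}\lesssim\tau^2. \tag{3}$$

For an unlinked pair, let $\mathcal E_{ij}$ be the event that $i$ exceeds and some test linked to $i$ or $j$ exceeds.

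**Lemma 6.** *Under (A), $\sum_{i,j\text{ unlinked}}w_i\rho_{ij}\,\mu_j(\mathcal E_{ij})\le\tau^{1/5}\Pi$.*

*Proof.* Consider a third exceeding test $l$ with $\rho:=\rho_{il}\ge\rho_{jl}$ and $\rho>\eta$. The case with $i$ and $j$ interchanged is the same.

If $\rho_{jl}\le\eta$, take $a_i=a_l=1/(1+\rho)$ and $a_j=1$. With $b=1+2/(1+\rho)$, we get $\beta\ge b^2/(b+4\eta)\ge b-4\eta$. The measure is then $\lesssim\tau^{1-4\eta}\pi_{il}$. Summing against $\rho_{ij}$ over $j$ costs a factor $s\lesssim\tau^{-1/2}$.

If $\rho_{jl}>\eta$, take all $a$'s equal to $1$. Then
$$\beta\ge\frac{9}{3+4\rho+2\eta}\ge\frac2{1+\rho}+\frac14 .$$
The measure is $\lesssim\tau^{1/4}\pi_{il}$, and there are $\lesssim1$ choices of $j$ given $l$. Summing over the links $(i,l)$ proves the claim. ∎

## S2 Jumps of the rejection count

Assume (A) and (B) until Section S6. Let $R$ be the largest $k\in\{0,\dots,K\}$ with $N_k\ge k$. Let $R_i\ge1$ be its value when $p_i$ is replaced by $0$. We will use the observation that
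$$R=k<K\quad\Longrightarrow\quad N_k=k\ \text{ and no p-value lies in }(k\tau,(k+1)\tau]. \tag{4}$$
Otherwise $N_{k+1}\ge k+1$. The same holds for $R_i$.

Put $\psi_r(k)=\min\{\tau,G_i(r)/k\}$. On $\{p_j=k\tau\}$, let $R_i^-$ be the value of $R_i$ after $p_j$ is raised infinitesimally. With $r=|X_i|$, define
$$D_{ij}=\frac{\psi_r(R_i^-)-\psi_r(R_i)}{g_i(r)},\qquad J_{ij}=\mu_j[(\theta_i\cdot\theta_j)D_{ij}].$$
The function $D_{ij}$ depends only on $r$, $k$ and the statuses of the other tests. It satisfies $0\le D_{ij}\le1\{i\text{ exceeds}\}$.

**Lemma 7.** *The rejection probability is at most $\alpha+\omega-\sum_{i\ne j}w_iJ_{ij}$.*

*Proof.* By Lemma 5, it suffices to bound $\Pr(R\ge1)$. If $p_i\le\tau R$ and $R\ge1$, then $R_i=R$. Hence
$$1\{R\ge1\}\le\sum_iw_i\frac{1\{p_i\le\tau R_i\}}{R_i}. \tag{5}$$

Write $Z=r\theta_i+(I-P_i)Z$. The radius $r$ has density $g_i$ and is independent of the *ray* determined by $\theta_i$ and $(I-P_i)Z$. Along a ray, $R_i(r)$ has finitely many jumps. Between jumps, $-\frac{d}{dr}\psi_r(R_i)$ equals $g_i(r)1\{p_i\le\tau R_i\}/R_i$. Since $\psi_0=\tau$ and $\psi_\infty=0$,
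$$\mathrm E\frac{1\{p_i\le\tau R_i\}}{R_i}=\tau-\mathrm E\sum_{\text{jumps}}\big\{\psi_r(R_i(r-))-\psi_r(R_i(r+))\big\}. \tag{6}$$

A jump occurs only when some $|X_j|$ crosses some $c_{jk}$. By (B), threshold surfaces of distinct tests meet in codimension at least two, so almost no ray crosses two at once. Along a ray, $d|X_j|/dr=\theta_i\cdot\theta_j$. The coarea formula therefore identifies the last expectation in (6) with $\sum_{j\ne i}J_{ij}$. ∎

Write $J_{ij}=J_{ij}^+-J_{ij}^-$ according to the sign of $\theta_i\cdot\theta_j$. Then $J_{ij}^+$ is the expected contribution to the sum in (6) from upward jumps triggered by test $j$.

## S3 Unlinked pairs

Let $Q_0$ be the part of $Q$ coming from unlinked pairs.

**Lemma 8.**
$$\sum_{i,j\text{ unlinked}}w_iJ_{ij}\ge\tau^{2.1}Q_0-\tau^{2.4}Q-2\tau^{1/5}\Pi-\tau^{13}.$$

*Proof.* Fix an unlinked pair. Let $D^\circ$ be $D_{ij}$ computed without the tests linked to $i$ or $j$. It equals $D_{ij}$ off $\mathcal E_{ij}$. By Lemma 6, replacing every $D_{ij}$ by the corresponding $D^\circ$ costs at most $\tau^{1/5}\Pi$.

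Let $U$ be the set of tests unlinked to both $i$ and $j$. Write $Z=Y+v$, where $v$ is the projection of $Z$ onto $F=E_i+E_j$. Then $Y$ is independent of $v$, and $v$ determines $X_i$ and $X_j$.

For fixed $r$ and $k$, let $\Phi_{r,k}(v)$ be the expectation over $Y$ of $D^\circ$, with the statuses in $U$ evaluated at $Y+v$. The quantity to bound is $\mu_j[(\theta_i\cdot\theta_j)\Phi_{r,k}(v)]$.

*Step 1: the main term.* We show that
$$\mu_j[(\theta_i\cdot\theta_j)\Phi_{r,k}(0)]\ge\tau^{2.1}\rho_{ij}^2. \tag{7}$$
Use canonical coordinates $x_a,y_a$ for $X_i,X_j$, with canonical correlations $\varrho_a\in[0,\eta]$ and $\varrho_1=\rho_{ij}$. Then $X_i\cdot X_j=\sum_a\varrho_ax_ay_a$. The joint density relative to independence is
$$\prod_a(1-\varrho_a^2)^{-1/2}\exp\Big\{\frac{2\varrho_ax_ay_a-\varrho_a^2(x_a^2+y_a^2)}{2(1-\varrho_a^2)}\Big\}.$$

Multiply by $X_i\cdot X_j$ and average over the signs of the $y_a$. Every term is nonnegative, and the first is at least
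$$\rho_{ij}^2x_1^2y_1^2\exp\{-\eta^2(|x|^2+|y|^2)\}.$$
Since $\Phi_{r,k}(0)\ge0$ does not depend on the directions, we may keep only this term and restrict to $G_i(r)\in[\tau/2,\tau]$.

Let $k'$ be the rejection count when $p_i=p_j=0$ and the tests in $U$ are evaluated at $Y$. By Lemma 5, $k'<K$ with probability at least $1/2$. In that case (4) shows that raising $p_j$ past $k'\tau$ lowers the count. Therefore
$$\sum_k\Phi_{r,k}(0)\ge\frac{G_i(r)}{2K^2g_i(r)} .$$
Also $g_j(c_{jk})\ge\tau$. Averaging over directions and integrating over $r$ gives the lower bound $\tau^{2+C\eta}\rho_{ij}^2$, and hence (7).

*Step 2: the effect of a small shift.* Let $S$ consist of at most three pairwise unlinked tests with span $F_S$. Let $l$ be unlinked to all of them, and put $b=\sum_{a\in S}\rho_{al}$. Near-orthogonality gives $\|P_lP_{F_S}\|\le2b\le6\eta$.

Let $Y_S$ be standard Gaussian on $F_S^\perp$, and let $u\in F_S$ have $|u|\le10c$. Then $P_lY_S$ has covariance between $I/2$ and $I$ on $E_l$, and $|P_lu|\le20bc$. For $k\le K$, set
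$$\xi=1\{|P_l(Y_S+u)|\ge c_{lk}\}-1\{|P_lY_S|\ge c_{lk}\}.$$
We claim that
$$\mathrm E|\xi|\le\tau^{1-C\eta}b,\qquad|\mathrm E\xi|\le\tau^{1-C\eta}b^2. \tag{8}$$

For the first bound, $\xi\ne0$ requires $|P_lY_S|$ to be within $20bc$ of $c_{lk}$, where its density is at most $\tau^{1-C\eta}$. For the second, the function $t\mapsto\Pr\{|P_l(Y_S+tu)|\ge c_{lk}\}$ is even. Differentiating the Gaussian density twice bounds its second derivative on $[0,1]$ by $\tau^{1-C\eta}b^2$.

*Step 3: the effect of $v$.* Put $b_l=\rho_{il}+\rho_{jl}$. We show that, for $|v|\le4c$,
$$|\Phi_{r,k}(v)-\Phi_{r,k}(0)|\le\tau^{1-C\eta}\sum_{l\in U}b_l\big\{b_l+\tau(s_i+s_j+s_l)+\Pi_l/\tau\big\}. \tag{9}$$

Move the tests in $U$ from $Y$ to $Y+v$ one at a time. Moving test $l$ changes the expectation by a sum of $K$ terms $\mathrm E[\xi W]$. Here $\xi$ is as in Step 2 with $S=\{i,j\}$. The factor $W\in[-1,1]$ is a function of the other statuses, each evaluated at $Y$ or $Y+v$.

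Condition on $P_lY=x$. We need only those $x$ for which $\xi\neq0$, and these satisfy $\big||x|-c\big|\le C\eta c$. Write $Y=Y'+v'$, where $Y'$ is standard Gaussian on $(F+E_l)^\perp$ and independent of $x$. The vector $v'$ is determined by $x$ and satisfies $|v'-x|\le C\eta c$.

Compare $W$ with the value $W'$ obtained by evaluating all the other statuses at $Y'$. There are two kinds of test $l'\in U\setminus\{l\}$.

- If $l'$ is unlinked to $l$, apply (8) with $S=\{i,j,l\}$. The status of $l'$ changes with probability at most $\tau^{1-C\eta}(b_{l'}+\rho_{ll'})$.
- If $l'$ is linked to $l$, its status can change only if it exceeds at one of the two points. At $Y'$ this has probability $\lesssim\tau\le\pi_{ll'}/\tau$. At the other point it implies $|P_{l'}(Y'+x)|\ge(1-C\eta)c$. By (2), the projection of $Y'+x$ onto $E_l+E_{l'}$ then has squared norm at least $2(1-C\eta)c^2/(1+\rho_{ll'})$. This squared norm is $|x|^2$ plus that of the projection of $Y'$. The probability is therefore at most $\tau^{-C\eta}\pi_{ll'}/\tau$.

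Summing over $l'$ gives
$$|\mathrm E[W\mid x]-\mathrm EW'|\le\tau^{-C\eta}\{\tau(s_i+s_j+s_l)+\Pi_l/\tau\}.$$
Since $\mathrm EW'$ is a constant in $[-1,1]$, the two bounds in (8) now give (9).

*Step 4: summation.* By (3), $\mu_j\{i\text{ exceeds}\}\le\tau^{2-C\eta}$. We multiply (9) by this quantity and by $w_i\rho_{ij}$, and sum over unlinked pairs. Using $\sum_is_i^2\le mQ\le Q/\tau$, we have
$$\sum_{i,j}\rho_{ij}\sum_lb_l^2\le4sQ,\qquad \tau\sum_{i,j}\rho_{ij}\sum_lb_l(s_i+s_j+s_l)\le6sQ,$$
$$\sum_{i,j}\rho_{ij}\sum_lb_l\Pi_l\le2s^2\Pi .$$
As $s\lesssim\tau^{-1/2}$, the total is at most $\tau^{5/2-C\eta}Q+\tau^{1-C\eta}\Pi$.

By (1), the region $|v|>4c$ contributes $\lesssim m^2\tau^{16}$, which is at most $\tau^{13}$. Together with (7), this proves the lemma. ∎

## S4 Linked pairs

**Lemma 9.** $\displaystyle\sum_{i,j\text{ linked}}w_iJ_{ij}\ge\tau^{\eta/2}\Pi$.

*Proof.* For a linked pair, $\pi_{ij}\ge\tau^{2/(1+\eta)}$. Hence (3) gives $w_iJ_{ij}^-\le\tau^\eta\pi_{ij}$. It remains to exhibit enough upward jumps.

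Fix a linked pair with $\nu_i\ge\nu_j$. Put $\rho=\rho_{ij}$ and $\sigma=\|P_i-P_j\|\ge\delta$. Choose first canonical unit vectors $u\in E_i$ and $u'\in E_j$, and set $z_0=(u+u')/(1+\rho)$. Then
$$P_iz_0=u,\qquad P_jz_0=u',\qquad|z_0|^2=2/(1+\rho).$$

Since $\nu_i\ge\nu_j$, there is a unit vector $e\in F=E_i+E_j$ with $e^{T}(P_i-P_j)e=\sigma$. Choose its sign so that $z_0^{T}(P_i-P_j)e\ge0$. Let $\mathcal B$ be the ball in $F$ of radius $\kappa^2/10$ about $z_0+\kappa e$. On $\mathcal B$,
$$|P_iz|^2-|P_jz|^2\ge\kappa^2\sigma/2,\qquad|P_iz-u|\le2\kappa,\qquad|P_jz-u'|\le2\kappa .$$

Let $\mathcal G$ be the event that $P_FZ$ is a positive multiple of a point of $\mathcal B$ and $(1-\varepsilon)c_{jK}\le|X_j|<c_{jK}$. On $\mathcal G$,
$$|X_i|-|X_j|\ge\kappa^2\sigma c/10,\qquad\theta_i\cdot\theta_j\ge\eta/2,\qquad(1-C\varepsilon)c\le|X_i|\le(1+C\kappa)c .$$

The cone over $\mathcal B$ has solid angle bounded below in terms of $\nu$ and $\kappa$. Also $|P_FZ|^2\le2(1+C\kappa)c^2/(1+\rho)$ on $\mathcal G$. Thus $\Pr(\mathcal G)\ge\tau^{C\kappa}\pi_{ij}$.

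The radius of test $i$ is independent of its ray, and $G_i((1-C\varepsilon)c)\lesssim\tau$. So the ray meets $\mathcal G$ with probability at least $\tau^{C\kappa-1}\pi_{ij}$. By Lemma 5, we may discard the rays on which $R_i=K$ for some $r\le2c$, at a cost of $2\omega$.

Take a remaining ray, meeting $\mathcal G$ at $r_1$. There $p_j>K\tau\ge\tau R_i$. The function $|X_j(r)|$ is convex, with slope at least $\eta/2$ at $r_1$. Hence $p_j<\tau\le\tau R_i$ at some $r_2\le(1+C\kappa)c$.

Let $r_*$ be the first point after $r_1$ such that $p_j\le\tau R_i$ immediately to its right. Let $k$ and $k'$ be the left and right limits of $R_i$ there. By (4), $p_j(r_*)\ge(k+1)\tau$, while $p_j(r_*)\le k'\tau$. So $k'>k$, and $j$ exceeds at this upward jump.

The difference $r-|X_j(r)|$ is nondecreasing, so it is still at least $\kappa^2\sigma c/10$ at $r_*$. This implies $p_i\le(1-\delta)p_j$ there. For $\nu_i=\nu_j$ it follows from the lower hazard bound. For $\nu_i>\nu_j$ it follows from $\sigma=1$ and the expansion of $\log G_i$. The jump therefore contributes
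$$\psi_{r_*}(k)-\psi_{r_*}(k')\ge\min\{\delta\tau,\ p_i/K^2\}\ge\tau^{1+C\kappa}.$$

Thus upward jumps at which some test linked to $i$ exceeds contribute at least $\tau^{C\kappa}\pi_{ij}$ in expectation. Each test has $\lesssim1$ links, and every link has an orientation with $\nu_i\ge\nu_j$. Summing over $i$ gives at least $\tau^{C\kappa}\Pi$.

If such a jump is triggered by a test $l$ unlinked to $i$, it occurs on $\mathcal E_{il}$. These jumps total at most $\tau^{1/5}\Pi$, by Lemma 6. Hence
$$\sum_{i,j\text{ linked}}w_iJ_{ij}\ge(\tau^{C\kappa}-\tau^{1/5}-\tau^\eta)\Pi\ge\tau^{\eta/2}\Pi .\qquad∎$$

## S5 Proof of Proposition 4

The number of ordered linked pairs is at most $\tau^{\eta-2}\Pi$, so $Q-Q_0\le\tau^{\eta-2}\Pi$. Lemmas 7–9 then give
$$\Pr(\text{reject})\le\alpha-\tau^3Q+\tau^{12}. \tag{10}$$
This proves the proposition when $Q\ge\tau^8$.

For smaller $Q$, let $I+A$ be the covariance of the stacked coordinates, so that $Q\le\|A\|_F^2\le\nu Q$. Let $\mathcal P(A)$ be the rejection probability. Without truncation at $K$, (5) is an identity and $R_i$ does not depend on $p_i$. Hence $\mathcal P(0)=\alpha$.

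Let $\ell_t$ be the log density of $N(0,I+tA)$. Let $b$ range over the numbers $a/(1+ta)$, for $a$ an eigenvalue of $A$. In terms of independent standard normal variables $\xi_b$, the derivatives in $t$ are
$$\ell_t'=\tfrac12\sum b(\xi_b^2-1),\qquad\ell_t''=\tfrac12\sum b^2(1-2\xi_b^2),\qquad\ell_t'''=\sum b^3(3\xi_b^2-1).$$
For $\|A\|_F\le1/2$ and $0\le t\le1$, it follows that
$$\Big|\frac{d^3}{dt^3}\mathcal P(tA)\Big|\le\mathrm E\big|\ell_t'^{\,3}+3\ell_t'\ell_t''+\ell_t'''\big|\le C\|A\|_F^3 .$$

The function $\mathcal P$ is invariant under separate orthogonal transformations of the blocks. Its Taylor expansion therefore has the form
$$\mathcal P(A)=\alpha-\sum_{i<j}\gamma_{ij}\|A_{ij}\|_F^2+O(\|A\|_F^3), \tag{11}$$
with an absolute constant in the remainder.

Consider the system with the same weights and dimensions whose only nonzero canonical correlation is $\tau^4$, between $i$ and $j$. It satisfies (A) and (B), with $Q=2\tau^8$. Comparing (10) with (11) for this system gives $\gamma_{ij}\ge\tau^3$.

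For $Q<\tau^8$, (11) now yields
$$\mathcal P(A)\le\alpha-\tfrac12\tau^3\|A\|_F^2+C\|A\|_F^3\le\alpha-\tau^3Q/4.\qquad∎$$

## S6 Proof of Theorem 1

Join two tests if $\|P_i-P_j\|<\delta$, and call the connected components *classes*. Tests in one class have equal dimension.

Each class has fewer than $2\tau^{-\varepsilon}$ members. Otherwise it has a connected subset of $n=\lceil2\tau^{-\varepsilon}\rceil$ members, all within $n\delta$ of each other. A unit vector in one of their subspaces would then give $\Lambda\ge n(1-n\delta)^2>\tau^{-\varepsilon}$.

Let $\zeta$ be the largest distance $\|P_i-P_j\|$ within any class, so that $\zeta\le\tau^{8\varepsilon}$. Choose one representative from each class, and weight it by the class size. Every such choice gives a weighted system satisfying (A) and (B).

If $\zeta=0$, the original test is this weighted test. Proposition 4 gives the inequality, strictly unless $Q=0$, in which case $\mathcal P(0)=\alpha$. It remains to prove strict inequality when $\zeta>0$.

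Let $\mathcal M$ be the event that the weighted test rejects when each class is assigned its largest p-value. It is contained in the rejection event for every choice of representatives.

*Step 1: comparison with $\mathcal M$.* Suppose the original test rejects with largest crossing rank $k$, and $\mathcal M$ fails. Then $k<m$, and some class has members with $p_j\le k\tau$ and $p_{j'}>k\tau$. By the argument for (4), $p_{j'}>(k+1)\tau$. Therefore
$$|(P_j-P_{j'})Z|\ge c_{jk}-c_{j,k+1}\ge\frac1{Ckc}.$$

If $\zeta<\tau^4$, the right side is at least $\sqrt\zeta$ for every $k<m$. If $\zeta\ge\tau^4$, it is at least $\sqrt\zeta$ for $k<K$, and larger ranks have probability at most $\omega$ by Lemma 5. Finally,
$$\Pr\{|(P_j-P_{j'})Z|\ge\sqrt\zeta\}\le\Pr(\chi^2_{2\nu}\ge1/\zeta).$$
A union bound over pairs gives
$$\Pr(\text{Simes rejects})\le\Pr(\mathcal M)+\zeta\tau^{12}. \tag{12}$$

Choose $i,j$ in one class with $\|P_i-P_j\|=\zeta$. Let $\mathcal R_i$ and $\mathcal R_j$ be the rejection events when that class is represented by $i$ and by $j$, with the other representatives fixed. Both have probability at most $\alpha$.

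If the system containing $i$ has $Q\ge\tau^8$, then $\Pr(\mathcal M)\le\alpha-\tau^{11}/4$, and (12) finishes the proof. So assume $Q<\tau^8$.

*Step 2: the two representatives disagree often enough.* Let $F$ be the span of the other representatives. Then $\|P_FP_i\|\le2\tau^4$. Take a unit $u\in E_i$ with $|u-P_ju|=\zeta$, and let $e$ be $(I-P_F)u$ normalized. Then $|e-u|\le C\tau^4$ and $|P_ie-P_je|\ge\zeta/2$.

Write $Z=y+te$, with $t$ standard normal and independent of $y$. The other representatives depend only on $y$. With probability at least $1/2$, they produce no crossing on their own. In that case the weighted test rejects exactly when the remaining class has p-value at most $k'\tau$, where $k'$ is the largest crossing rank when that p-value is set to $0$.

For $l=i,j$, the accepting values of $t$ then form an interval $I_l$, possibly empty, centred at
$$t_l=-\frac{y\cdot P_le}{|P_le|^2}.$$
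The difference $t_i-t_j$ is centred Gaussian with standard deviation $|P_ie-P_je|/(|P_ie||P_je|)\ge\zeta/2$. Hence $|t_i-t_j|\ge\zeta/20$ with probability at least $0.9$.

With probability tending to one as $\tau\to0$, we also have $k'\le K$, $|t_i|\le1$ and $|P_iy|\le c/2$. Then $I_i$ has length at least $1$ and lies in $[-1.1c,1.1c]$.

All these events hold together with probability at least $1/3$. On their intersection, $I_i\triangle I_j$ contains an interval of length $\zeta/20$ inside $[-1.2c,1.2c]$. The normal density there is at least $\tau^{3/2}$. Therefore $\Pr(\mathcal R_i\triangle\mathcal R_j)\ge\zeta\tau^2$, and
$$\Pr(\mathcal M)\le\Pr(\mathcal R_i\cap\mathcal R_j)\le\alpha-\zeta\tau^2/2 .$$
By (12), the size of the Simes test is strictly less than $\alpha$. ∎
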